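\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\pistar}{\pi^\star}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
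\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Bias--Noise Threshold for Exploration\\ in Iterative Nash Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Nash learning from human feedback (NLHF) trains a policy on its own samples. It can need exponentially many samples in the inverse KL-regularization parameter $1/\beta$, and known remedies add an exploration mechanism or assume coverage. We determine when neither is needed. The deciding quantity is the ratio $b$ of the bias of the training error to its standard deviation. Our analysis allows arbitrary preferences, policy classes and training procedures with sub-Gaussian, polynomially bounded errors. At stepsize $\beta$, the worst-case cost of turning small on-policy error into a small duality gap is $\beta^{-\Theta(1+b^2/\beta^2)}$ for $b\le\beta^{5/6}$. This cost is polynomial exactly when $b=O(\beta)$. Slightly below the threshold, on-policy error also bounds the cumulative duality gap, with no coverage coefficient. As an application, we delete both exploration mechanisms from the ENPO algorithm of Nan, Li, Kroer and Lin. For linear and kernel models, unconstrained least squares with random tie-breaking stays below the threshold. In finite dimension it has polylogarithmic regret and needs $\widetilde O(1/\varepsilon)$ preference queries, with polynomial dependence on $1/\beta$. An exponentially small ridge penalty brings the exponential dependence back.
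\end{abstract}

\section{Introduction}\label{sec:intro}

Human preferences over the responses of a language model can be cyclic, in which case no reward function represents them. Nash learning from human feedback (NLHF) therefore looks for the equilibrium of a KL-regularized preference game \citep{munos}. Its scalable implementations are iterative \citep{rosset,inpo}. Each round samples from the current policy, collects comparisons, and fits an approximate mirror descent step.

Such a method is accurate only on responses that it generates, whereas the duality gap is measured against every opponent. Existing analyses bridge this difference in one of two ways. Some pay a coverage coefficient, which can be exponential in $1/\beta$, where $\beta$ is the regularization parameter \citep{rosset,huang,wu,whw}. Others add optimism or a separate exploring policy \citep{ye,nayak,nan}. \citet{nan} exhibit an instance on which standard iterative NLHF needs $e^{\Omega(1/\beta)}$ samples. They conclude that deliberate exploration is necessary, and they design Exploratory Nash Preference Optimization (ENPO) to supply it.

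In their instance, the training step makes the same error in every round on the responses it has not seen. An error that is equally large but changes sign from round to round might behave quite differently. This suggests the question studied here: \emph{which property of the training step decides whether iterative NLHF explores by itself?}

The answer is the ratio $b$ of bias to noise. A heuristic calculation locates the threshold. Let $u$ measure the distance to equilibrium. A step of size $\eta$ shrinks $u$ by the factor $1-\eta\beta$ and adds an error with standard deviation $\sigma$ and mean at most $b\sigma$. To second order, the drift of $\log u$ is at most
\[
-\eta\beta+\frac{b\sigma}{u}-\frac{\sigma^2}{2u^2}\;\le\;-\eta\beta+\frac{b^2}{2}.
\]
The right side does not involve $\sigma$, the quantity that coverage is normally used to control. We make this calculation rigorous for the KL divergence to the equilibrium, with any number of prompts and responses. The main step shows that all nonlinear effects of the error are paid for by the error on the next on-policy samples.

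\textbf{Contributions.}
\begin{enumerate}
\item We prove that $b^2\asymp\eta\beta$ is a sharp threshold. For any policy class and training procedure, on-policy error controls the duality gap up to a polynomial of degree $O(1+b^2/(\eta\beta))$ (Theorem~\ref{thm:upper}). The order of this degree is optimal (Theorem~\ref{thm:lower}). A logarithmic factor below the threshold, the cumulative gap is at most $\widetilde O(\mathrm{poly}(1/\eta))$ times one plus the cumulative on-policy error (Theorem~\ref{thm:fast}).
\item We apply this to ENPO with its explorer and its pessimistic term both removed. For $d$-dimensional log-linear policies, or linear preference models, the cumulative gap is $\widetilde O(d/\beta^3)$ and the query complexity is $\widetilde O(d^2/(\beta^7\varepsilon))$ (Theorem~\ref{thm:linear}). For comparison, the analysis of ENPO gives $\widetilde O(\sqrt T)$ regret and $\widetilde O(\varepsilon^{-8})$ queries, for general finite classes. We also show that slight shrinkage of the fit destroys our guarantee (Proposition~\ref{prop:shrink}).
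\end{enumerate}
In this summary we take $\log(1/\pref)=O(\beta^{-2})$, where $\pref$ is the reference policy. The theorems give the general dependence, which is linear in $\log(1/\pref)$.

\textbf{Related work.} The closest work is \citet{nan}, whose setting and sampling scheme we use. Their lower bound adapts one of \citet{xie} for reward-based alignment. Greedy sampling has logarithmic regret under general preferences, but with a factor $e^{\Omega(1/\beta)}$ \citep{wu,whw} or with the inverse of a feature-coverage constant \citep{lee}. \citet{kim} show that on-policy DPO improves its own coverage once the batch size exceeds a coverage threshold, which may be exponential. Standard error bounds for natural policy gradient and its regression forms also contain a distribution-mismatch coefficient \citep{agarwal,rebel}. The logarithmic regret bounds of \citet{nayak} and of the BENPO algorithm of \citet{nan} avoid these factors by using bonuses and equilibrium oracles.

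That noise can drive exploration is the principle behind Thompson sampling and perturbed-history methods \citep{al,kveton,ajp}. \citet{core} obtain the noise by resampling observed rewards. Our tie-breaking rule is a form of the randomized priors of \citet{osband}. These methods act greedily on a perturbed estimate of a fixed reward. In NLHF the reward moves with the policy, and the small stepsize averages the noise over many rounds. Cancellation of unbiased errors in mirror descent is classical for adversarial bandits \citep{bcb}. With linear features it is usually combined with forced exploration, which keeps the estimates small \citep{bck}. Concave Lyapunov functions are a standard tool of stochastic stability \citep{khas}.

\section{Preliminaries and technical background}\label{sec:prelim}

\paragraph{Game-theoretic preference alignment.}
Prompts $x\in\cX$ have distribution $\rho$, and responses lie in $\cY$. Both sets are finite. Preferences satisfy $P^\star(y\succ y'|x)+P^\star(y'\succ y|x)=1$. A policy in place of a response denotes an average over that policy. The regularized payoff and the duality gap are
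\begin{align*}
J_\beta(\pi,\pi')&=\E_{x\sim\rho}\big[P^\star(\pi\succ\pi'|x)-\beta\KL(\pi(\cdot|x)\|\pref(\cdot|x))+\beta\KL(\pi'(\cdot|x)\|\pref(\cdot|x))\big],\\
\gap(\pi)&=\max_{\pi'}J_\beta(\pi',\pi)-\min_{\pi'}J_\beta(\pi,\pi')=2\max_{\pi'}J_\beta(\pi',\pi)-1 .
\end{align*}
Here $\pi'$ ranges over all policies, so $\sum_t\gap(\pi_t)$ bounds the regret against any class. The unique equilibrium satisfies $\pistar(y|x)\propto\pref(y|x)\exp(P^\star(y\succ\pistar|x)/\beta)$ \citep{munos,wu}. Throughout, $\pref$ has full support, $0<\eta\le\beta\le\frac12$, and
\[
\gamma:=\eta\beta,\qquad V:=\beta\max_{x,y}\log\frac1{\pref(y|x)},\qquad M:=V+\frac1\beta .
\]

\paragraph{Iterative NLHF and its on-policy error.}
An iterative method starts from $\pi_1=\pref$ and takes inexact mirror descent steps
\begin{equation}\label{eq:md}
\pi_{t+1}(y|x)\ \propto\ \pi_t(y|x)^{1-\gamma}\,\pref(y|x)^{\gamma}\exp\Big(\eta\big[P^\star(y\succ\pi_t|x)+e_t(x,y)\big]\Big).
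\end{equation}
The \emph{training error} $e_t$ collects all statistical, approximation and optimization error. Every sequence of policies with full support has this form.

Let $\cF_t$ be the history just before the $t$-th training step, and write $\E_t,\PP_t,\Var_t$ for conditioning on it. Put $\sigma_t^2(x,y,y')=\Var_t(e_t(x,y)-e_t(x,y'))$. The \emph{on-policy error} is
\begin{equation}\label{eq:I}
I_t:=\E_{x\sim\rho,\ y\sim\pi_{t+1}(\cdot|x),\ y'\sim\pi_t(\cdot|x)}\min\{1,\sigma_t^2(x,y,y')\},\qquad \cI_T:=\sum_{t=1}^T\E I_t .
\end{equation}
It evaluates the $t$-th fit only on responses that the method itself generates. A learner that replays its samples can make it small without exploring (see Section~\ref{sec:linear}).

\section{The bias--noise threshold and sample efficiency}\label{sec:main}

A real random variable $X$ with standard deviation $\sigma$ is \emph{$(b,K)$-regular} if
\[
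|\E X|\le b\sigma\qquad\text{and}\qquad \E e^{a(X-\E X)}\le e^{Ka^2\sigma^2/2}\quad\text{for all }a\in\mathbb R .
\]
A \emph{contrast} of $e_t$ is a sum $\sum_{x,y}\nu(x,y)e_t(x,y)$ with $\sum_y\nu(x,y)=0$ for each $x$. The update \eqref{eq:md} depends on $e_t$ only through its contrasts.

\begin{assumption}\label{ass:main}
There are $b,R\ge0$ and $K\ge1$ such that, almost surely and for every $t$:
\begin{itemize}[leftmargin=2em]
\item \textbf{Bias-to-noise ratio}: under the law of $e_t$ given $\cF_t$, every contrast is $(b,K)$-regular.
\item \textbf{Finite range}: $|e_t(x,y)-e_t(x,y')|\le R$ for all $x,y,y'$.
\end{itemize}
\end{assumption}

The errors need not be small. Win rates lie in $[0,1]$, while $R$ may be huge. We write $B:=(2+R)/\beta$. The letters $C,c$ denote positive constants that depend only on $K$.

\subsection{Passive exploration fails above the threshold}

In the lower bound of \citet[Proposition~3.2]{nan}, the error on unseen responses is deterministic, so $b=\infty$. Superpolynomial failure already occurs when the bias is a vanishing fraction of the noise.

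\begin{theorem}\label{thm:lower}
Let $\beta$ be below an absolute constant, and let $16\le b^2/\gamma\le\beta^{-1/3}$. There are an instance with two responses and $V\le1$, and errors satisfying Assumption~\ref{ass:main} with $K=1$ and $R=1/b$, with the following property. For
\[
T=\big\lfloor\tfrac14\beta^{-b^2/(32\gamma)}\big\rfloor
\]
we have $\cI_T\le1$, yet with probability at least $3/4$, $\gap(\pi_t)>\beta$ for all $t\le T$.
\end{theorem}

\subsection{Sample efficiency without coverage}

Our main result matches this lower bound for every preference function and reference policy.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:main} holds with $b\le c$. For all $T\ge1$ and $\varepsilon\in(0,1]$,
\[
\PP\Big(\min_{t\le T}\gap(\pi_t)>\varepsilon\Big)\ \le\ \frac{C(1+\cI_T)}{\gamma^2\,T}\Big(\frac{6BM}{\varepsilon}\Big)^{2+Cb^2/\gamma}.
\]
\end{theorem}

To compare the two theorems, take $\eta=\varepsilon=\beta$ and $b\le\beta^{5/6}$. Fix $K$, and allow $R$, $V$ and $\cI_T$ to be as large as $\beta^{-j}$ for a fixed $j\ge1$. The worst-case number of rounds needed to produce an $\varepsilon$-equilibrium with probability $1/2$ is then
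\[
\beta^{-\Theta(1+b^2/\beta^2)}\qquad(\beta\to0).
\]
For $b<4\beta$ the lower bound holds because even exact mirror descent needs $\Omega(\beta^{-2})$ rounds on the instance of Theorem~\ref{thm:lower}. Assumption~\ref{ass:main} weakens as $b$ grows, so the worst case is polynomial if and only if $b=O(\beta)$.

A logarithmic factor below the threshold, we can control all the iterates at a fast rate. The range $R$ then enters only through its logarithm.

\begin{theorem}\label{thm:fast}
Let $L\ge\log(e^2T)$ and $\Lambda:=L+\log(1+B)$. Suppose Assumption~\ref{ass:main} holds with $b^2\le c\gamma/L$. Then
\begin{equation}\label{eq:fast1}
\sum_{t=1}^T\E\,\gap(\pi_t)\le\frac{CM\Lambda}{\gamma}\,(1+\cI_T).
\end{equation}
Moreover, for all $\varepsilon>0$ and $\tau\in[e^{-L},1]$,
\begin{equation}\label{eq:fast2}
\sum_{t=1}^T\PP\big(\gap(\pi_t)>\varepsilon\big)\le\frac{C\Lambda^2}{\gamma}\Big(1+\sum_{t=1}^T\PP(I_t>\tau)+\frac{TM\tau}{\varepsilon}\Big).
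\end{equation}
\end{theorem}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}, and Theorems~\ref{thm:upper} and~\ref{thm:fast} in Appendix~\ref{app:upper}.

\paragraph{Discussion.}
The bounds measure the error neither under $\pistar$ nor under an adversarial opponent. They also assume no realizability or closure of a policy class. Such conditions matter only when one verifies Assumption~\ref{ass:main} for a particular training step. The threshold is a worst-case statement over the direction of the bias. A deliberately optimistic bias can of course be helpful at any size.

\section{Passive ENPO and logarithmic regret bound}\label{sec:linear}

We now show that ordinary least squares can operate below the threshold. We treat two standard models together.

\begin{assumption}\label{ass:linear}
For some $W\ge1$, one of the following holds.
\begin{enumerate}[label=\textup{(\Alph*)},leftmargin=2.5em]
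\item \textbf{Log-linear policies with mirror descent realizability}: there are known features $\phi(x,y)\in\mathbb R^d$ with $\|\phi\|\le\frac12$. For every policy $\pi_\theta\propto\pref\, e^{\ip{\theta}{\phi}}$, $\theta\in\mathbb R^d$, some $w$ with $\|w\|\le W$ satisfies
\[
P^\star(y\succ\pi_\theta|x)-P^\star(y'\succ\pi_\theta|x)=\ip{w}{\phi(x,y)-\phi(x,y')}\quad\text{for all }x,y,y'.
\]
\item \textbf{Linear preferences}: there are known features $\chi(x,y,y')\in\mathbb R^d$ with $\|\chi\|\le\frac12$, and $P^\star(y\succ y'|x)=\frac12+\ip{w}{\chi(x,y,y')}$ for some $w$ with $\|w\|\le W$.
\end{enumerate}
\end{assumption}

Set $\phi_t=\phi$ in case (A), and $\phi_t(x,y)=\E_{y'\sim\pi_t(\cdot|x)}\chi(x,y,y')$ in case (B).

A \emph{label} for $(x,y,y')$ against $\pi$ is a random variable in $[-2,2]$ with mean $P^\star(y\succ\pi|x)-P^\star(y'\succ\pi|x)$ and variance at least $\kappa\in(0,1]$. If $P^\star$ takes values in $[\kappa,1-\kappa]$, we may use the label of ENPO: compare each of $y,y'$ with an independent draw from $\pi$ and subtract the outcomes. For arbitrary $P^\star$, one query gives a label with $\kappa=1$. Draw a fair sign $\zeta$ and a fair bit $Y'$. Compare $y$ (if $\zeta=1$) or $y'$ (if $\zeta=-1$) with a draw from $\pi$, obtain $Y\in\{0,1\}$, and return $2\zeta(Y-Y')$. In this section constants depend only on $\kappa$.

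\begin{algorithm}[t]
\caption{Passive ENPO}\label{alg}
\textbf{Input:} horizon $T$, batch size $m$, rank tolerance $\lambda$, tie-breaking scale $s$\;
\textbf{Initialize} $\pi_0=\pi_1=\pref$, $\eta=\beta$, and an empty buffer\;
\For{$t=1,\dots,T$}{
Draw $m$ independent triples $x\sim\rho$, $y\sim\pi_t(\cdot|x)$, $y'\sim\pi_{t-1}(\cdot|x)$. Store each with $z=\phi_{t-1}(x,y)-\phi_{t-1}(x,y')$\;
Obtain a fresh, independent label $\ell_i$ for every stored triple. The opponent is $\pi_t$ in case (A). In case (B) it is $\pi_{j-1}$ for a triple stored in round $j$\;
Let $G_t=\sum_iz_iz_i^\top$. Let $Q_t$ project onto its eigenspaces with eigenvalue below $\lambda$. Let $G_t^\dagger$ invert $G_t$ on the other eigenspaces and vanish on these\;
Set $\widehat w_t=G_t^\dagger\sum_iz_i\ell_i+Q_t\xi_t$, where $\xi_t$ is a fresh uniform draw from $[-s,s]^d$\;
Set $\pi_{t+1}\propto\pi_t^{1-\gamma}\pref^{\gamma}\exp(\eta\ip{\widehat w_t}{\phi_t})$\;
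}
\textbf{Output:} an iterate $\widehat\pi$ chosen uniformly from $\pi_1,\dots,\pi_T$.
\end{algorithm}

In case (A), Algorithm~\ref{alg} is ENPO with constant batches, with the pessimism coefficient set to zero, and with the explorer replaced by the current policy. Indeed, unless $G_t$ has an eigenvalue in $(0,\lambda)$, the new parameter exactly minimizes the square loss of ENPO,
\[
\theta\mapsto\sum_i\big(\ip{\theta-(1-\gamma)\theta_t}{z_i}-\eta\ell_i\big)^2,
\]
and $\xi_t$ only selects among the minimizers. The buffer and its relabeling are already part of ENPO.

Let $\Gamma$ be the supremum of $\log\det(\mathrm{Id}+\lambda^{-1}\sum_iz_iz_i^\top)$ over all possible buffers of size $m(T+1)$. This is the information gain \citep{srinivas}, and $\Gamma\le d\log(1+m(T+1)/\lambda)$.

\begin{theorem}\label{thm:linear}
Suppose Assumption~\ref{ass:linear} holds. Let $s\ge CW\beta^{-1}\sqrt{\log(e^2mT)}$ and $0<\lambda\le s^{-2}$, and put $\Lambda_0=\log(dmT/\lambda)$. Conditionally on any first batch, Algorithm~\ref{alg} satisfies
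\[
\sum_{t=1}^T\E\,\gap(\pi_t)\le\frac{CM\Lambda_0(1+\Gamma)}{\beta^2},\qquad
\PP\big(\gap(\widehat\pi)>\varepsilon\big)\le\frac{C\Lambda_0^2}{\beta^2}\Big(\frac{1+\Gamma}{T}+\frac{M}{m\varepsilon}\Big).
\]
In particular, $T=\widetilde O(d/\beta^2)$ and $m=\widetilde O(M/(\beta^2\varepsilon))$ give $\gap(\widehat\pi)\le\varepsilon$ with probability at least $0.9$. This uses $\widetilde O(Md^2/(\beta^6\varepsilon))$ preference queries. Here $\widetilde O$ hides powers of $\log(dM/(\varepsilon\lambda))$.
\end{theorem}

The proof is in Appendix~\ref{app:linear}. With one-hot features, the theorem covers the hard instance of \citet{nan}. Apart from $\Gamma$, the dimension enters only through its logarithm, so the theorem also covers kernel models.

If the first batch spans $\mathbb R^d$, we may take $\lambda\le\lambda_{\min}(G_1)$. Then $Q_t=0$ for all $t$, no tie is ever broken, and the method is plain least squares. Label noise alone does the exploring. Poor initial coverage costs only powers of $\log(1/\lambda_{\min}(G_1))$.

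The next result shows that the size of $s$ is necessary up to logarithmic factors, and that the fit must not be shrunk.

\begin{proposition}\label{prop:shrink}
Let $\beta$ be below an absolute constant, and let $16mT\le e^{1/(16\beta)}$. For each variant of Algorithm~\ref{alg} below, there is an instance of case \textup{(A)} with $d=W=1$ and $V\le1$ on which, with probability at least $1/2$, $\gap(\pi_t)\ge1/5$ for all $t\le T$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item Ties are broken at a scale $s\le\beta^{-1}/\sqrt{128\log(4T)}$.
\item The fit is replaced by ridge regression, $\widehat w_t=(G_t+\lambda_0)^{-1}\sum_iz_i\ell_i$, with $\lambda_0\ge e^{-1/(2\beta)}$.
\end{enumerate}
In the instance for \textup{(b)}, $G_1\ge e^{-2/\beta}$ with probability at least $1-(2/3)^m$. On this event, plain least squares has expected cumulative gap $\mathrm{poly}(1/\beta,\log(mT))$.
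\end{proposition}

\paragraph{Discussion.}
To our knowledge, Theorem~\ref{thm:linear} is the first guarantee for iterative NLHF with function approximation that is polynomial in $1/\beta$ and uses no explorer, bonus, optimal design or coverage assumption.

It does not subsume the results of \citet{nan}. Theirs hold for general finite classes, on which empirical risk minimization need not satisfy Assumption~\ref{ass:main}. BENPO also has a better power of $1/\beta$. As for ENPO, our regret is counted per round, and round $t$ uses $O(mt)$ queries. We count preference queries and not the cost of sampling from $\pi_t$, which is a separate obstacle \citep{foster}. Finally, if $G_1$ is nearly singular, the parameters of plain least squares can become very large before they contract. Choosing the smallest permitted $s$ and $\lambda=s^{-2}$ keeps them polynomially bounded.

\section{Conclusion}
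Whether iterative NLHF needs deliberate exploration depends on how its training error divides into bias and noise. When $b^2=O(\eta\beta)$, on-policy accuracy yields an approximate equilibrium at polynomial cost, however poorly the reference policy covers the equilibrium. Beyond this threshold, the degree of the polynomial grows in proportion to $b^2/(\eta\beta)$. For linear and kernel models, least squares with replay and random tie-breaking is on the efficient side. Two questions remain open: which nonlinear training procedures are on that side as well, and what the best power of $1/\beta$ is for a passive method.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abeille and Lazaric(2017)]{al} M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. \emph{AISTATS}, 2017.
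\bibitem[Abeille et~al.(2025)]{ajp} M.~Abeille, D.~Janz, and C.~Pike-Burke. When and why randomised exploration works (in linear bandits). arXiv:2502.08870, 2025.
\bibitem[Agarwal et~al.(2021)]{agarwal} A.~Agarwal, S.~Kakade, J.~Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem[Bubeck and Cesa-Bianchi(2012)]{bcb} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 2012.
\bibitem[Bubeck et~al.(2012)]{bck} S.~Bubeck, N.~Cesa-Bianchi, and S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012.
\bibitem[Foster et~al.(2025)]{foster} D.~Foster, Z.~Mhammedi, and D.~Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. \emph{COLT}, 2025.
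\bibitem[Gao et~al.(2024)]{rebel} Z.~Gao et~al. REBEL: Reinforcement learning via regressing relative rewards. \emph{NeurIPS}, 2024.
\bibitem[Huang et~al.(2025)]{huang} A.~Huang et~al. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via chi-squared preference optimization. \emph{ICLR}, 2025.
\bibitem[Khasminskii(2012)]{khas} R.~Khasminskii. \emph{Stochastic Stability of Differential Equations}. Springer, second edition, 2012.
\bibitem[Kim et~al.(2026)]{kim} J.~Kim, J.~Yun, J.~D. Lee, and K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.
\bibitem[Kveton et~al.(2019)]{kveton} B.~Kveton, C.~Szepesv\'ari, M.~Ghavamzadeh, and C.~Boutilier. Perturbed-history exploration in stochastic linear bandits. arXiv:1903.09132, 2019.
\bibitem[Lee et~al.(2026)]{lee} J.~Lee, M.~Hong, K.-S. Jun, C.~Yun, and S.-Y. Yun. Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116, 2026.
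\bibitem[Munos et~al.(2024)]{munos} R.~Munos et~al. Nash learning from human feedback. \emph{ICML}, 2024.
\bibitem[Nan et~al.(2026)]{nan} T.~Nan, X.~Li, C.~Kroer, and T.~Lin. Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382, 2026.
\bibitem[Nayak et~al.(2025)]{nayak} A.~Nayak et~al. Achieving logarithmic regret in KL-regularized zero-sum Markov games. Preprint, 2025.
\bibitem[Osband et~al.(2018)]{osband} I.~Osband, J.~Aslanides, and A.~Cassirer. Randomized prior functions for deep reinforcement learning. \emph{NeurIPS}, 2018.
\bibitem[Rosset et~al.(2024)]{rosset} C.~Rosset et~al. Direct Nash optimization: Teaching language models to self-improve with general preferences. arXiv:2404.03715, 2024.
\bibitem[Sokota et~al.(2023)]{sokota} S.~Sokota et~al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. \emph{ICLR}, 2023.
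\bibitem[Srinivas et~al.(2010)]{srinivas} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{ICML}, 2010.
\bibitem[Wang et~al.(2021)]{core} N.~Wang, B.~Kveton, and M.~Karimzadehgan. CORe: Capitalizing on rewards in bandit exploration. arXiv:2103.04387, 2021.
\bibitem[Wang et~al.(2026)]{whw} Z.~Wang, H.~Hong, and H.~Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.
\bibitem[Wu et~al.(2025)]{wu} D.~Wu, C.~Shi, J.~Yang, and C.~Shen. Greedy sampling is provably efficient for RLHF. \emph{NeurIPS}, 2025.
\bibitem[Xie et~al.(2025)]{xie} T.~Xie et~al. Exploratory preference optimization: Harnessing implicit $Q^\star$-approximation for sample-efficient RLHF. \emph{ICLR}, 2025.
\bibitem[Ye et~al.(2024)]{ye} C.~Ye et~al. Online iterative reinforcement learning from human feedback with general preference model. \emph{NeurIPS}, 2024.
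\bibitem[Zhang et~al.(2025)]{inpo} Y.~Zhang et~al. Iterative Nash policy optimization: Aligning LLMs with general preferences via no-regret learning. \emph{ICLR}, 2025.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large Appendices}\end{center}

\section{Theoretical analysis}

\subsection{Problem setup}\label{app:setup}

Let $\pi_t^+$ be the exact step, that is, the right side of \eqref{eq:md} with $e_t=0$. Define
\[
D_t(x)=\KL(\pistar(\cdot|x)\|\pi_t(\cdot|x)),\qquad D_t^+(x)=\KL(\pistar(\cdot|x)\|\pi_t^+(\cdot|x)).
\]
We suppress the prompt when it is fixed. The matrix $S(y,y')=P^\star(y\succ y')-\frac12$ is skew-symmetric with entries in $[-\frac12,\frac12]$, and $\beta\log(\pistar/\pref)=S\pistar+\text{const}$.

Write $\osc(f)=\max f-\min f$. By \eqref{eq:md} and induction, $\osc(\log(\pi_t/\pref))\le\eta(1+R)/\gamma=(1+R)/\beta$. Also $\osc(\log(\pistar/\pref))\le1/\beta$. Therefore
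\begin{equation}\label{eq:bounded}
0\le D_t(x)\le\osc(\log(\pistar/\pi_t))\le B .
\end{equation}

The following contraction is known \citep{sokota,nan}. We include a proof for completeness.

\begin{lemma}\label{lem:contract}
$D_t^+(x)\le(1-\gamma)D_t(x)$.
\end{lemma}
\begin{proof}
Write $\pi=\pi_t$ and $p=\pi_t^+$. The update and the equilibrium condition give
\[
(1-\gamma)\log(p/\pi)+\gamma\log(p/\pistar)=\eta S(\pi-\pistar)+\text{const}.
\]
Take the inner product with $p-\pistar$ and use skew-symmetry:
\[
D_t^+-(1-\gamma)D_t+(1-\gamma)\KL(p\|\pi)+\gamma\KL(p\|\pistar)=\eta\ip{p-\pistar}{S(\pi-p)}.
\]
By Pinsker's inequality, the right side is at most
\[
\eta\sqrt{\KL(p\|\pistar)\KL(p\|\pi)}\le\gamma\KL(p\|\pistar)+\frac{\eta}{4\beta}\KL(p\|\pi).
\]
Since $\eta/(4\beta)\le\frac14\le1-\gamma$, the claim follows.
\end{proof}

The next lemma uses skew-symmetry to obtain a second-order bound on the gap, as in \citet{lee}.

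\begin{lemma}\label{lem:gap}
$2\beta\,\E_x\KL(\pi_t(\cdot|x)\|\pistar(\cdot|x))\le\gap(\pi_t)\le3M\,\E_x\min\{2,D_t(x)\}$.
\end{lemma}
\begin{proof}
Fix $x$, and write $\pi=\pi_t$ and $g=S(\pi-\pistar)/\beta$. The best response to $\pi$ is $\pi'\propto\pistar e^{g}$. By the Gibbs variational formula, this prompt contributes $2\beta\KL(\pi\|\pi')$ to the gap. Since $\ip{\pi-\pistar}{g}=0$,
\[
\KL(\pi\|\pi')=\KL(\pi\|\pistar)+\log\E_{\pistar}e^{g-\E_{\pistar}g}.
\]
The last term is nonnegative, which gives the lower bound.

Let $\mathsf H^2=\sum_y(\sqrt{\pi(y)}-\sqrt{\pistar(y)})^2\le\min\{2,D_t\}$. We have $\osc(g)\le\|\pi-\pistar\|_1/\beta\le2\mathsf H/\beta$. By Hoeffding's lemma, the last term above is at most $\mathsf H^2/(2\beta^2)$. Taylor's theorem at $u=1$ gives
\[
2u^2\log u-u^2+1\le(2+\log_+u^2)(u-1)^2 .
\]
Apply this with $u^2=\pi/\pistar\le e^{(V+1)/\beta}$ and average over $\pistar$. This yields $\KL(\pi\|\pistar)\le(2+(V+1)/\beta)\mathsf H^2$. The contribution of $x$ is thus at most $(4\beta+2V+2+1/\beta)\mathsf H^2\le3M\mathsf H^2$.
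\end{proof}

\subsection{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take one prompt and two responses with $P^\star(y_1\succ y_0)=\frac34$. Against any policy, the win rate of $y_1$ exceeds that of $y_0$ by $\frac14$. Let $u_t=\log(\pi_t(y_0)/\pi_t(y_1))$, and choose $\pref$ so that $u_1=1/(4\beta)$. Then $\pistar$ is uniform and $V\le1$.

With independent fair signs $\zeta_t$, define
\[
e_t(y_1)=0,\qquad e_t(y_0)=2\beta u_t\,(1+\zeta_t/b)\,\one\{u_t\le u_1\}.
\]
Put $k=b^2/\gamma$ and $a=2\gamma/b$, so that $a^2=4\gamma/k\le\frac14$. The update \eqref{eq:md} becomes
\[
u_{t+1}=\begin{cases}(1+\gamma+a\zeta_t)u_t,&u_t\le u_1,\\ (1-\gamma)u_t,&u_t>u_1.\end{cases}
\]
In particular $u_t>0$. Every contrast is conditionally $(b,1)$-regular. Since $b\le1$, we also have $|e_t(y_0)|\le1/b$.

Let $q=k/8$. We use $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$, together with $\log(1+\gamma)\ge\gamma/2$ and $\cosh v\le e^{v^2/2}$. After factoring out $1+\gamma$, these give
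\[
\E(1+\gamma+a\zeta_t)^{-q}\le\exp\Big(-\frac{q\gamma}2+qa^2+\frac{q^2a^2}2\Big)=\exp\Big(q\gamma\Big[-\frac12+\frac4k+\frac14\Big]\Big)\le1 .
\]
If $u_t>u_1$, then $u_{t+1}^{-q}\le(u_1/2)^{-q}$. Hence $u_t^{-q}+(T+1-t)(u_1/2)^{-q}$ is a nonnegative supermartingale for $t\le T+1$. Let $\underline u=\beta^{-1/2}/8$. The maximal inequality gives
\[
p_0:=\PP\Big(\min_{t\le T+1}u_t\le\underline u\Big)\le(T+1)(2\underline u/u_1)^q=(T+1)\beta^{k/16}.
\]
For small $\beta$ we have $T\ge1$, so $p_0\le Tp_0\le2T^2\beta^{k/16}\le\frac18$.

Outside this event, $\pi_t(y_1)\le e^{-\underline u}$ for all $t\le T+1$. For small $\beta$, Lemma~\ref{lem:gap} then gives $\gap(\pi_t)>\beta$, because $\KL(\pi_t\|\pistar)$ is close to $\log2>\frac12$. Finally, $I_t\le\pi_{t+1}(y_1)+\pi_t(y_1)$. Since $k\le\beta^{-1/3}$, we get $\cI_T\le Tp_0+2Te^{-\underline u}\le1$ for small $\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shrink}]
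Take one prompt and responses $y_0,y_1,y_2$ with features $0,\delta,\frac12$. Here $\delta=0$ for (a) and $\delta=e^{-1/\beta}$ for (b). Let
\[
P^\star(y\succ y')=\tfrac12+\tfrac12(\phi(y)-\phi(y')),\qquad\pref\propto\big(\tfrac12,\tfrac12,e^{-1/(8\beta)}\big).
\]
Case (A) holds with $w=\frac12$, and $V\le1$. The parameter satisfies $\theta_0=\theta_1=0$ and $\theta_{t+1}=(1-\beta^2)\theta_t+\beta\widehat w_t$ for $t\ge1$.

Call $\pi_t$ \emph{stuck} if $\theta_t\le1/(8\beta)$. A stuck policy has $\pi_t(y_2)\le2e^{-1/(16\beta)}$. Playing $y_2$ against it shows that, for small $\beta$,
\[
\tfrac12\gap(\pi_t)\ge\tfrac14-\tfrac14\pi_t(y_2)-\tfrac12\delta-\tfrac18-\beta\log2\ge\tfrac1{10}.
\]
The probability that $y_2$ is ever drawn into the buffer from a stuck policy is at most $4mTe^{-1/(16\beta)}\le\frac14$. It therefore suffices to show that, outside an event of probability $\frac14$, the policy stays stuck as long as the buffer does not contain $y_2$.

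In (a), such a buffer has $G_t=0$, so $\theta_{t+1}=\beta\sum_{j\le t}(1-\beta^2)^{t-j}\xi_j$. The squared coefficients sum to at most one. By Hoeffding's inequality, this sum exceeds $1/(8\beta)$ with probability at most $\exp(-1/(128\beta^2s^2))\le1/(4T)$. A union bound over $t$ finishes this case.

In (b), such a buffer gives $|\widehat w_t|\le2mT\delta/\lambda_0\le\frac18$. Hence $\theta_t\le1/(8\beta)$ implies $\theta_{t+1}\le1/(8\beta)$.

For the last claim, each pair in the first batch is $\{y_0,y_1\}$ with probability at least $\frac13$. One such pair gives $G_1\ge\delta^2$. Now apply Theorem~\ref{thm:linear} with the smallest permitted $s$ and $\lambda=\min\{\delta^2,s^{-2}\}$.
\end{proof}

\subsection{Proofs of the guarantees without coverage}\label{app:upper}

\paragraph{Proof strategy.}
Lemma~\ref{lem:linearize} bounds $D_{t+1}$ by $D_t^+$, minus a contrast of the error, plus a remainder whose mean is of the order of the on-policy error. The contrast may have very large variance. Lemma~\ref{lem:scalar} shows that its effect on a concave potential is nevertheless of order $b^2$. The two theorems then follow from two choices of potential. The auxiliary lemmas are stated and proved in Appendix~\ref{app:aux}. We fix the constants
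\[
c_1=1/(256K^2),\qquad c_0=c_1/8,
\]
and take $c$ small enough that $b\le c_0$. Let $I_t(x)$ be the expectation in \eqref{eq:I} at a fixed prompt, so that $I_t=\E_xI_t(x)$.

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Condition on $\cF_t$. For each prompt with $\E_tI_t(x)\le c_0$, apply Lemma~\ref{lem:linearize} with $\cE=\varnothing$ to obtain $X_x,U_x,\cG_x$. Since $|X_x|\le\eta R\le B$, the bound \eqref{eq:bounded} shows that
\[
D_{t+1}(x)\le D_t^+(x)-X_x+U_x',\qquad U_x':=U_x+2B\one_{\cG_x^c},
\]
holds on the whole sample space. For every other prompt, it holds with $X_x=0$ and $U_x'=B$. In both cases $\E_tU_x'\le CB\,\E_tI_t(x)$. Average over $x$, write $\bar D_t=\E_xD_t(x)$, and use Lemma~\ref{lem:contract}:
\begin{equation}\label{eq:global}
\bar D_{t+1}\le(1-\gamma)\bar D_t-X+U,\qquad U\ge0,\qquad\E_tU\le CB\,\E_tI_t .
\end{equation}
Here $X=\E_xX_x$ is a contrast of $e_t$, so it is $(b,K)$-regular.

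Put $\varepsilon'=\varepsilon/(3M)$ and $q=1+C_2b^2/\gamma$, where $C_2$ is a large constant fixed below. Take $c$ so small that $\gamma q\le2$. The potential
\[
\psi(u)=1-(1+u/\varepsilon')^{-q}\in[0,1]\qquad\text{satisfies}\qquad-\psi''(u)=\frac{(q+1)\psi'(u)}{\varepsilon'+u}.
\]
Let $\iota_0=c'\gamma\varepsilon'/B$, with $c'$ so small that $\E_tI_t\le\iota_0$ implies $\E_tU/c_0\le\gamma\varepsilon'/2$.

Suppose that $\bar D_t>\varepsilon'$ and $\E_tI_t\le\iota_0$. Apply Lemma~\ref{lem:scalar} to \eqref{eq:global}, with $\cG$ the whole space and
\[
F_0=(1-\gamma)\bar D_t,\qquad A=(1-\gamma/2)\bar D_t,\qquad\Delta=2\bar D_t/q .
\]
Concavity gives $\psi(A)\le\psi(\bar D_t)-\frac\gamma2\bar D_t\psi'(\bar D_t)$. Also $\psi'(A)\le(1-\gamma/2)^{-(q+1)}\psi'(\bar D_t)\le e^3\psi'(\bar D_t)$. For $C_2$ large enough, therefore,
\[
\E_t\psi(\bar D_{t+1})-\psi(\bar D_t)\le\Big(-\frac\gamma2+\frac{Cb^2}q\Big)\bar D_t\psi'(\bar D_t)\le-\frac\gamma4\bar D_t\psi'(\bar D_t)\le-g,
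\qquad g:=\frac\gamma8\Big(\frac{2B}{\varepsilon'}\Big)^{-q}.
\]
The last step uses $\varepsilon'<\bar D_t\le B$ and $q\ge1$. If instead $\E_tI_t>\iota_0$, the increment is at most $1$. So whenever $\bar D_t>\varepsilon'$,
\[
\E_t\psi(\bar D_{t+1})-\psi(\bar D_t)\le-g+2\,\E_tI_t/\iota_0 .
\]
Multiply by the indicator of $\mathcal A_t=\{\bar D_j>\varepsilon'\text{ for all }j\le t\}$, sum over $t\le T$, and take expectations. The events $\mathcal A_t$ decrease, so the left side telescopes and is at least $-1$. Thus
\[
gT\,\PP(\mathcal A_T)\le1+2\cI_T/\iota_0 .
\]
By Lemma~\ref{lem:gap}, $\min_{t\le T}\gap(\pi_t)>\varepsilon$ implies $\mathcal A_T$. Substituting $g$, $\iota_0$ and $\varepsilon'$ proves the theorem.\qed

\subsubsection{Proof of Theorem~\ref{thm:fast}}

We now use a separate potential at each prompt. Let $\alpha=1-1/L\in[\frac12,1)$ and
\begin{equation}\label{eq:psi}
\psi(u)=\log(1+u^\alpha),\qquad h(u)=\frac{u^\alpha}{1+u^\alpha},\qquad\Psi_t=\E_x\psi(D_t(x)),\qquad H_t=\E_xh(D_t(x)).
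\end{equation}
By \eqref{eq:bounded}, $0\le\psi(D_t(x))\le\Lambda$. We have $h=1-e^{-\psi}\in[\psi/(1+\psi),\psi]$ and $\min\{2,u\}\le4h(u)$. With Lemma~\ref{lem:gap}, this gives
\begin{equation}\label{eq:compare}
H_t\le\Psi_t\le(1+\Lambda)H_t,\qquad\gap(\pi_t)\le12MH_t .
\end{equation}
Lemma~\ref{lem:drift} states that, for every event $\cE$ with $\omega=\PP_t(\cE)\le c_0$,
\begin{equation}\label{eq:drift}
\E_t\big[(\Psi_{t+1}-\Psi_t)\one_{\cE^c}\big]\le-\frac\gamma4H_t+CL\omega H_t+C\Lambda\big(\E_t[I_t\one_{\cE^c}]+e^{-L}\big).
\end{equation}
Take $\cE=\varnothing$ and sum over $t$. Since $Te^{-L}\le1$, we obtain $\frac\gamma4\sum_t\E H_t\le C\Lambda(1+\cI_T)$. Together with \eqref{eq:compare}, this proves \eqref{eq:fast1}.

For \eqref{eq:fast2}, let $a=\varepsilon/(12M)$. If $a<\tau$, the right side of \eqref{eq:fast2} exceeds $T$, so assume $a\ge\tau$. Then
\[
\Phi_t:=\log(1+\Psi_t/a)\in[0,\log(1+\Lambda e^L)]\subseteq[0,2\Lambda].
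\]
Take $\cE=\{I_t>\tau\}$ and $\omega_t=\PP_t(\cE)$. By concavity, $\Phi_{t+1}-\Phi_t\le(\Psi_{t+1}-\Psi_t)/(a+\Psi_t)$. By \eqref{eq:compare}, the ratio $H_t/(a+\Psi_t)$ is at most $1$, and it is at least $1/(2\Lambda)$ when $H_t>a$. If $\omega_t\le c_0$, we use \eqref{eq:drift} on $\cE^c$ and the bound $2\Lambda$ on $\cE$ to get
\[
\E_t[\Phi_{t+1}-\Phi_t]\le-\frac{\gamma}{8\Lambda}\one\{H_t>a\}+C\Lambda\omega_t+\frac{C\Lambda\tau}a .
\]
After enlarging $C$, this also holds when $\omega_t>c_0$, since the left side is at most $2\Lambda$. Sum over $t$, and note that $\gap(\pi_t)>\varepsilon$ implies $H_t>a$.\qed

\subsubsection{Auxiliary lemmas}\label{app:aux}

The first lemma is where coverage is avoided. We linearize the log-partition function only over responses whose errors are well determined relative to one another. The other responses cost no more than the mass they actually receive after the update.

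\begin{lemma}[Linearization]\label{lem:linearize}
Suppose Assumption~\ref{ass:main} holds with $b\le1$. Fix $x$ and condition on $\cF_t$. Let $\cE$ be an event with $\PP_t(\cE)\le c_0$, and suppose that $\iota:=\E_t[I_t(x)\one_{\cE^c}]\le c_0$. Then there are an $\cF_t$-measurable distribution $\mu$ on $\cY$, an event $\cG\subseteq\cE^c$ with $\PP_t(\cE^c\setminus\cG)\le2\iota$, and a random variable $U\ge0$ with $\E_tU\le C\iota$, such that
\[
D_{t+1}(x)\le D_t^+(x)-X+U\quad\text{on }\cG,\qquad\text{where }X=\eta\ip{\pistar(\cdot|x)-\mu}{e_t(x,\cdot)} .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: choice of $\mu$ and $\cG$.} The quantity $\iota$ is an average over $y'\sim\pi_t$, and $\pi_t$ is $\cF_t$-measurable. So there is an $\cF_t$-measurable response $y_0$ with
\[
\E_t\Big[\one_{\cE^c}\sum_y\pi_{t+1}(y)\min\{1,\sigma_t^2(y,y_0)\}\Big]\le\iota .
\]
Let $f(y)=\eta(e_t(y)-e_t(y_0))$, so that $\pi_{t+1}\propto\pi_t^+e^f$. Let $r(y)\le\sigma_t(y,y_0)$ be the conditional standard deviation of $f(y)$. Define
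\[
\cN=\{y:r(y)\le1\}\ni y_0,\qquad\mu=\pi_t^+(\cdot\mid\cN),\qquad Z=\pi_{t+1}(\cN^c),\qquad\cG=\cE^c\cap\{Z\le\tfrac12\}.
\]
Then $\E_t[Z\one_{\cE^c}]\le\iota$. By Markov's inequality, $\PP_t(\cE^c\setminus\cG)\le2\iota$, and so $\PP_t(\cG^c)\le3c_0\le\frac14$.

\emph{Step 2: the errors are small under $\mu$.} Let $C_1=e^{1+K/2}$ and fix $y\in\cN$. Regularity gives $\E_te^{\pm f(y)}\le C_1$, and hence also $\E_t\E_\mu e^f\le C_1$. By Markov's inequality, each of the events $\{e^{-f(y)}>8C_1\}$ and $\{\E_\mu e^f>8C_1\}$ has probability at most $\frac18$. With probability at least $\frac12$, neither occurs and $\cG$ holds. In that case
\[
\pi_{t+1}(y)=(1-Z)\,\frac{\mu(y)e^{f(y)}}{\E_\mu e^f}\ge\frac{\mu(y)}{128C_1^2}.
\]
Thus $\mu(y)\le256C_1^2\,\E_t[\one_{\cE^c}\pi_{t+1}(y)]$. Multiplying by $r(y)^2$ and summing over $\cN$ gives
\begin{equation}\label{eq:mur}
\E_\mu r^2\le256C_1^2\,\iota .
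\end{equation}

\emph{Step 3: the decomposition.} We have
\[
D_{t+1}=D_t^+-\E_{\pistar}f+\log\E_{\pi_t^+}e^f,\qquad\E_{\pi_t^+}e^f=\frac{\pi_t^+(\cN)\,\E_\mu e^f}{1-Z}.
\]
Use $\pi_t^+(\cN)\le1$ and $\log v\le v-1$, and use $-\log(1-Z)\le2Z$ on $\cG$. This gives the claimed inequality with
\[
U=\E_\mu[e^f-1-f]+2Z\one_\cG\ge0 .
\]
It remains to bound $\E_tU$. If $r(y)=0$, regularity forces $f(y)=0$. If $0<r(y)\le1$, the power series of the exponential gives $e^{f(y)}-1-f(y)\le r(y)^2e^{|f(y)|/r(y)}$. By regularity, $\E_te^{|f(y)|/r(y)}\le2C_1$. Now \eqref{eq:mur} yields $\E_tU\le(512C_1^3+2)\iota$.
\end{proof}

The second lemma is the rigorous form of the calculation in Section~\ref{sec:intro}. Its conclusion does not involve the variance of $X$.

\begin{lemma}[Curvature absorbs bias]\label{lem:scalar}
Let $X$ be $(b,K)$-regular with $b\le c_0$. Let $F,U\ge0$ be random variables, $F_0$ a constant, and $\cG$ an event with $\PP(\cG^c)\le3c_0$ on which $F\le F_0-X+U$. Let $A>0$ satisfy $A\ge F_0+\E U/c_0$. Let $\psi$ be continuous, increasing and concave on $[0,\infty)$, and smooth on $(0,\infty)$. Suppose that $-\psi''\ge\psi'(A)/\Delta$ on $(0,A]$ for some $\Delta>0$. Then
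\[
\E\big[(\psi(F)-\psi(A))\one_\cG\big]\le C\Delta\,\psi'(A)\,\big(b^2+\PP(\cG^c)\big).
\]
\end{lemma}
\begin{proof}
Let $\sigma^2=\Var X$ and $X_0=X-\E X$. We first claim that $\PP(X\ge c_1\sigma)\ge c_1$. This is clear if $\sigma=0$. Otherwise, the sub-Gaussian bound gives $\E X_0^4\le16K^2\sigma^4$. By H\"older's inequality,
\[
\E(X_0)_+=\tfrac12\E|X_0|\ge\frac{\sigma^3}{2(\E X_0^4)^{1/2}}\ge\frac{\sigma}{8K}.
\]
The Paley--Zygmund inequality gives $\PP(X_0\ge\sigma/(16K))\ge c_1$. The claim follows because $b$ and $c_1$ are both at most $1/(32K)$.

The event $\cG\cap\{X\ge c_1\sigma\}\cap\{U\le\E U/c_0\}$ has probability at least $c_1-4c_0=c_1/2$. On it, $A-F\ge c_1\sigma$. Hence
\begin{equation}\label{eq:down}
\E[(A-F)_+^2\one_\cG]\ge c_1^3\sigma^2/2 .
\end{equation}
Next, $(A-F_0)\PP(\cG)\ge\E U$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:up}
\E[(F-A)\one_\cG]\le-\E[X\one_\cG]=-\PP(\cG)\,\E X+\E[X_0\one_{\cG^c}]\le\sigma\big(b+\sqrt{\PP(\cG^c)}\big).
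\end{equation}
Finally, for all $u\ge0$, Taylor's theorem and concavity give
\[
\psi(u)-\psi(A)\le\psi'(A)\Big[(u-A)-\frac{(A-u)_+^2}{2\Delta}\Big].
\]
By \eqref{eq:down} and \eqref{eq:up}, the quantity to be bounded is at most
\[
\psi'(A)\Big[\sigma\big(b+\sqrt{\PP(\cG^c)}\big)-\frac{c_1^3\sigma^2}{4\Delta}\Big]\le\frac{\Delta\psi'(A)}{c_1^3}\big(b+\sqrt{\PP(\cG^c)}\big)^2,
\]
where the last step maximizes over $\sigma$.
\end{proof}

\begin{lemma}\label{lem:drift}
Under the hypotheses of Theorem~\ref{thm:fast}, inequality \eqref{eq:drift} holds for every event $\cE$ with $\omega=\PP_t(\cE)\le c_0$.
\end{lemma}
\begin{proof}
The functions in \eqref{eq:psi} satisfy
\begin{equation}\label{eq:psider}
u\psi'(u)=\alpha h(u),\qquad-\frac{\psi''(u)}{\psi'(u)}=\frac{1-\alpha+u^\alpha}{u(1+u^\alpha)}\ge\frac1{Lu}.
\end{equation}
Fix $x$ and let $\iota=\E_t[I_t(x)\one_{\cE^c}]$. We first show that
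\begin{equation}\label{eq:onestep}
\E_t\big[(\psi(D_{t+1})-\psi(D_t^+))\one_{\cE^c}\big]\le CL(b^2+\omega)h(D_t^+)+C\Lambda(\iota+e^{-L}).
\end{equation}
If $\iota>c_0$, this holds because the left side is at most $\Lambda$.

Otherwise take $X,U,\cG$ from Lemma~\ref{lem:linearize}, and set $a=\E_tU/c_0+e^{-L}\le C\iota+e^{-L}$. By \eqref{eq:psider} and the monotonicity of $\psi'$, Lemma~\ref{lem:scalar} applies with $F_0=D_t^+$, $A=D_t^++a$ and $\Delta=LA$. It gives
\[
\E_t\big[(\psi(D_{t+1})-\psi(A))\one_\cG\big]\le CL\,h(A)\,(b^2+\omega+2\iota).
\]
Both $\psi$ and $h$ are increasing $1$-Lipschitz functions of $u^\alpha$. Since $a\ge e^{-L}$, we have $A^\alpha-(D_t^+)^\alpha\le a^\alpha\le ea$. Hence $\psi(A)\le\psi(D_t^+)+ea$ and $h(A)\le\min\{1,h(D_t^+)+ea\}$. The event $\cE^c\setminus\cG$ contributes at most $2\Lambda\iota$. Because $L\le\Lambda$, these bounds prove \eqref{eq:onestep}.

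By Lemma~\ref{lem:contract}, concavity and \eqref{eq:psider},
\[
\psi(D_t^+)\le\psi(D_t)-\alpha\gamma h(D_t),\qquad h(D_t^+)\le h(D_t).
\]
We have $\alpha\PP_t(\cE^c)\ge\frac38$. If the constant $c$ in Theorem~\ref{thm:fast} is small enough, then also $CLb^2\le\gamma/8$. Combining these facts with \eqref{eq:onestep} and averaging over $x$ gives \eqref{eq:drift}.
\end{proof}

\subsection{Proof of the guarantee for Passive ENPO}\label{app:linear}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Fix the first batch. Let $\cF_t$ contain everything up to and including the $t$-th batch of triples, but neither the labels of round $t$ nor $\xi_t$. Let $w_t$ be the vector of Assumption~\ref{ass:linear}; in case (A) it is the vector for $\pi_t$. Each label in round $t$ has conditional mean $\ip{w_t}{z_i}$. The algorithm has the form \eqref{eq:md} with $e_t=\ip{\widehat w_t-w_t}{\phi_t}$.

\emph{Step 1: the fit is below the threshold.} Let $\epsilon_i=\ell_i-\ip{w_t}{z_i}$. Since $G_t^\dagger G_t=\mathrm{Id}-Q_t$,
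\begin{equation}\label{eq:ls}
\widehat w_t-w_t=G_t^\dagger\sum_iz_i\epsilon_i+Q_t\xi_t-Q_tw_t .
\end{equation}
Every contrast has the form $X=\ip v{\widehat w_t-w_t}$ for some $v\in\mathbb R^d$.

Given $\cF_t$, the $\epsilon_i$ and the coordinates of $\xi_t$ are independent and centered. By Hoeffding's lemma, $\epsilon_i$ has sub-Gaussian variance proxy $4$, while its variance is at least $\kappa$. Each coordinate of $\xi_t$ has proxy $s^2$ and variance $s^2/3$. So $X$ satisfies the sub-Gaussian condition with $K=4/\kappa$. Moreover,
\[
|\E_tX|\le W\|Q_tv\|,\qquad\Var_tX\ge s^2\|Q_tv\|^2/3 .
\]
Thus $X$ is $(b,K)$-regular with $b=\sqrt3\,W/s$. Take $L=\log(e^2mT)$. Since $\gamma=\beta^2$, the lower bound on $s$ gives $b^2\le c\gamma/L$.

The linear map $(\epsilon_i)_i\mapsto G_t^\dagger\sum_iz_i\epsilon_i$ has norm at most $\lambda^{-1/2}$, and $|\epsilon_i|\le3$. Also $W\le s\le\lambda^{-1/2}$. By \eqref{eq:ls}, we may take $R=5\sqrt{dmT/\lambda}$. Since $1/\beta\le\lambda^{-1/2}$, we have $\Lambda\le C\Lambda_0$.

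\emph{Step 2: the on-policy error is summable.} This step is the elliptical potential argument \citep{abbasi}. Let $\Sigma_t=G_t+\lambda\,\mathrm{Id}$. Comparing eigenvalues and using $s^2\le1/\lambda$,
\begin{equation}\label{eq:var}
\Var_t\ip v{\widehat w_t-w_t}\le4v^\top G_t^\dagger v+\frac{s^2}3\|Q_tv\|^2\le8\,v^\top\Sigma_t^{-1}v .
\end{equation}
For the analysis, draw one more batch in round $T+1$. Let $(x_i,y_i,y_i',z_i)_{i\le m}$ be batch $t+1$, and set $a_i=\min\{1,\sigma_t^2(x_i,y_i,y_i')\}$. Given $\cF_t$ and $\widehat w_t$, the $a_i$ are independent with mean $I_t$. These $z_i$ are formed from $\phi_t$, so \eqref{eq:var} gives $a_i\le8z_i^\top\Sigma_t^{-1}z_i$. For positive semidefinite $N$ we have $\det(\mathrm{Id}+N)\ge1+\operatorname{tr}N$. Therefore
\[
\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t}\ge\log\Big(1+\frac18\sum_ia_i\Big)\ge\frac1{16}\min\Big\{1,\sum_ia_i\Big\}\ge\frac1{16}\Big(1-\prod_i(1-a_i)\Big).
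\]
The conditional mean of the right side is $\frac1{16}(1-(1-I_t)^m)\ge\frac1{32}\min\{1,mI_t\}$. Summing over $t$ gives $\sum_{t\le T}\E\min\{1,mI_t\}\le32\Gamma$. Consequently,
\[
\cI_T\le32\Gamma,\qquad\sum_{t=1}^T\PP(I_t>1/m)\le32\Gamma .
\]

\emph{Step 3: conclusion.} The two bounds of the theorem are \eqref{eq:fast1}, and \eqref{eq:fast2} with $\tau=1/m$ divided by $T$. The algorithm uses $mT(T+1)/2$ labels, each of which costs at most two queries. Since $\Gamma\le Cd\Lambda_0$, the stated choices of $T$ and $m$ give the query bound.
\end{proof}

\end{document}
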